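# A Short Proof of Episode-Wise Safe Learning in Linear Constrained MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Kitamura et al. (2025): in a linear constrained Markov decision process (CMDP), a polynomial-time algorithm attains $\widetilde O(\xi^{-1}\sqrt{d^5H^8K})$ regret while satisfying the constraint in every episode. We give a short, self-contained proof. Its core is one Lagrangian inequality, evaluated at the safe policy and at the optimal policy. It needs no mixture policy, strong duality, or monotonicity in the multiplier. The published algorithm needs one correction: we exhibit a three-state instance on which it suffers linear regret. Playing the safe policy for the first $\widetilde O(d^3H^4\xi^{-2})$ episodes restores the full guarantee under the original assumptions and parameters. A small further change improves the leading term by a factor $dH$.

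## 1 Introduction

A learner operating a real system may have to meet a safety requirement from its first episode onward. In a CMDP, this means that every deployed policy must have expected total utility at least $b$. For tabular CMDPs, such **episode-wise safety** is compatible with $\widetilde O(\sqrt K)$ regret over $K$ episodes, given a policy $\pi^{\rm sf}$ that is safe with margin $\xi$ [4, 10].

Kitamura et al. [9] took the step to linear CMDPs with feature dimension $d$ and horizon $H$. Their main theorem states that, with high probability, their algorithm OPSE-LCMDP deploys only safe policies and has regret

$$\widetilde O\big(H^2\sqrt{d^3K}\big)+\widetilde O\big(d^3H^4\xi^{-2}\big)+\widetilde O\big(H^4\xi^{-1}\sqrt{d^5K}\big).\tag{1}$$

Their analysis uses more than twenty lemmas, and we know of no other proof. Later work on linear CMDPs, reviewed in Appendix A, permits violations. This raises the question:

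> *How little is needed to prove that efficient, episode-wise safe learning is possible in linear CMDPs?*

**Contributions.** We prove safety and the bound (1) from six short lemmas and three standard facts. No lemma of [9] is assumed. Table 1 shows where the savings come from.

Section 2 isolates the main idea, a **two-comparator argument**. When the multiplier is small, the exploration bonus pays for the pessimism of the constraint estimate. When it is large, the margin of $\pi^{\rm sf}$ alone makes the estimated Lagrangian exceed every possible return.

Section 3 applies this to linear CMDPs. **The bound (1) is false for OPSE-LCMDP exactly as printed** (Proposition 1), so some correction is unavoidable. We add one line, an initial *burn-in* with $\pi^{\rm sf}$. Theorem 1 then gives the whole conclusion with the same assumptions, parameter orders, Markov policies and polynomial running time. Appendix D, which Theorem 1 does not need, lowers the regret to $\widetilde O(\xi^{-1}\sqrt{d^3H^6K})$.

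*Table 1: The two analyses.*

| Step | Kitamura et al. [9] | This paper |
|---|---|---|
| A feasible multiplier exists | Regularized saddle point, strong duality, Danskin's theorem, monotonicity | Lemma 1 |
| Optimism | Tuned mixture of occupancy measures, regularized value-difference lemma | Lemma 1 and telescoping |
| Confidence bounds | Covers of $Q$-, composite-$Q$-, policy and $V$-classes | One Lipschitz bound, one net |
| Bisection accuracy | Three coupled recursions | The same Lipschitz bound |

**Mathematical notations.** We write $\|x\|_\Lambda=\sqrt{x^\top\Lambda x}$ and $\operatorname{clip}\{x,0,m\}=\min\{\max\{x,0\},m\}$. Operations and inequalities on functions are pointwise. The symbol $O$ hides absolute constants, and $\widetilde O$ also hides logarithmic factors.

## 2 Warm Up: Optimism from Two Comparators

Consider a single decision round. Each policy $\pi$ has a reward $r_\pi\in[0,H]$, a utility $u_\pi$ and an uncertainty $\beta_\pi\ge0$. Suppose that pessimism lowers the utility by at most $2C\beta_\pi$, and that a bonus $B\beta_\pi$ is added to the reward. A planner using the multiplier $\lambda\ge0$ then obtains a Lagrangian value $D$ with

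$$D\ \ge\ r_\pi+\lambda(u_\pi-b)+(B-2\lambda C)\beta_\pi .\tag{2}$$

We need this inequality for only two policies.

**Lemma 1 (Two comparators).** *Let $C,\xi>0$ and $B=4CH/\xi$. Suppose that $u_{\pi^\star}\ge b$, $u_{\pi^{\rm sf}}\ge b+\xi$ and $\beta_{\pi^{\rm sf}}\le\xi/(4C)$. If (2) holds for $\pi^\star$ and $\pi^{\rm sf}$, then*

$$D\ge\lambda\xi/2\qquad\text{and}\qquad D\ge r_{\pi^\star}.$$

*Proof.* Taking $\pi=\pi^{\rm sf}$ gives $D\ge\lambda(\xi-2C\beta_{\pi^{\rm sf}})\ge\lambda\xi/2$. If $\lambda\ge2H/\xi$, this is at least $H\ge r_{\pi^\star}$. Otherwise $B\ge2\lambda C$, and taking $\pi=\pi^\star$ gives $D\ge r_{\pi^\star}$. ∎

The first conclusion will show that a large multiplier is feasible, and the second is optimism.

## 3 Episode-Wise Safe RL in Linear CMDPs

We use the setting of [9]. There is a finite state space $\mathcal S$, a set $\mathcal A$ of $A$ actions, a horizon $H$ and a fixed initial state $s_1$. The reward and utility $r_h,u_h:\mathcal S\times\mathcal A\to[0,1]$ and the threshold $b\in[0,H]$ are known. The transition kernels $P_h$ are unknown.

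**Policies and values.** Policies are Markov and may randomize. Write $(P_hV)(s,a)=\sum_{s'}P_h(s'|s,a)V(s')$ and $(\pi_hQ)(s)=\sum_a\pi_h(a|s)Q(s,a)$. For $f=(f_1,\dots,f_H)$, let

$$J(\pi,f)=\mathbb E_\pi\Big[\sum_{h=1}^Hf_h(s_h,a_h)\Big].$$

If $F_1,\dots,F_{H+1}$ are functions on $\mathcal S$ with $F_{H+1}=0$, then taking expectations along $\pi$ and telescoping gives

$$F_h\le\pi_h(f_h+P_hF_{h+1})\ \text{ for all }h\quad\Longrightarrow\quad F_1(s_1)\le J(\pi,f).\tag{3}$$

The same holds with both inequalities reversed.

**Learning setup.** A policy is *safe* if $J(\pi,u)\ge b$. Let $\pi^\star$ maximize $J(\pi,r)$ among safe policies. In episode $k$, the learner deploys $\pi^{(k)}$ and observes a trajectory $(s^{(k)}_h,a^{(k)}_h)_h$. Its regret is

$$\operatorname{Regret}(K)=\sum_{k=1}^K\big(J(\pi^\star,r)-J(\pi^{(k)},r)\big).$$

**Assumption 1 (Linear MDP).** For a known $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|_2\le1$, we have $P_h(s'|s,a)=\mu_h(s')^\top\phi(s,a)$. The unknown $\mu_h$ satisfy $\|\sum_{s'}\mu_h(s')V(s')\|_2\le\sqrt d\,\|V\|_\infty$ for all $V$.

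**Assumption 2 (Safe policy).** The learner knows $\pi^{\rm sf}$ and $\xi>0$ with $J(\pi^{\rm sf},u)\ge b+\xi$. In particular, $\xi\le H$.

The linearity of $r$ and $u$, also assumed in [9], will not be needed.

### 3.1 Technical Challenge: Feasibility without Exploration

We first restate the estimates of [9] in a uniform notation. In episode $k$, put $\phi^{(i)}_h=\phi(s^{(i)}_h,a^{(i)}_h)$ and

$$\Lambda_h=I+\sum_{i<k}\phi^{(i)}_h\phi^{(i)\top}_h,\qquad \beta_h=\|\phi\|_{\Lambda_h^{-1}}\le1,$$

$$w_h(V)=\Lambda_h^{-1}\sum_{i<k}\phi^{(i)}_hV(s^{(i)}_{h+1}),\qquad \widehat P_hV=\phi^\top w_h(V).$$

We display the episode index, as in $\beta^{(k)}$, only when needed.

There are three signals $g\in\{r,\dagger,u\}$, where $\dagger_h=B\beta_h$ is a bonus. Given parameters $B,C,\kappa>0$, their scales and signs are

$$(m_r,m_\dagger,m_u)=(1+\kappa\ln A,\ B,\ 1),\qquad(\sigma_r,\sigma_\dagger,\sigma_u)=(1,1,-1).$$

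**Definition 1 (Clipped values and softmax policy [9]).** For $\lambda\ge0$, set $V^g_{H+1}=0$. For $h=H,\dots,1$, define

$$Q^g_h=g_h+\operatorname{clip}\big\{\widehat P_hV^g_{h+1}+\sigma_gm_gC\beta_h,\ 0,\ m_g(H-h)\big\},$$

$$Z_h=Q^r_h+Q^\dagger_h+\lambda Q^u_h,\qquad\pi^\lambda_h(a|s)\propto\exp\big(Z_h(s,a)/\kappa\big),$$

$$V^r_h=\pi^\lambda_h(Q^r_h-\kappa\ln\pi^\lambda_h),\qquad V^\dagger_h=\pi^\lambda_hQ^\dagger_h,\qquad V^u_h=\pi^\lambda_hQ^u_h.$$

Let $R(\lambda)=V^r_1(s_1)+V^\dagger_1(s_1)$ and $U(\lambda)=V^u_1(s_1)$.

Since entropy lies in $[0,\ln A]$, we have

$$0\le Q^g_h,\,V^g_h\le m_g(H-h+1).\tag{4}$$

Substituting the formula for $\pi_h^\lambda$ into $\pi^\lambda_h(Z_h-\kappa\ln\pi^\lambda_h)$ gives

$$W_h:=V^r_h+V^\dagger_h+\lambda V^u_h=\kappa\ln\sum_ae^{Z_h(\cdot,a)/\kappa}\ \ge\ \max_aZ_h(\cdot,a).\tag{5}$$

> **Algorithm 1: OPSE-LCMDP with burn-in.** In each episode $k=1,\dots,K$:
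>
> 1. If $k\le K_0$, deploy $\pi^{\rm sf}$.
> 2. Otherwise, if $U(C_\lambda)<b$, deploy $\pi^{\rm sf}$.
> 3. Otherwise, if $U(0)\ge b$, deploy $\pi^0$.
> 4. Otherwise, bisect $[\lambda^-,\lambda^+]=[0,C_\lambda]$ a total of $T$ times, maintaining $U(\lambda^-)<b\le U(\lambda^+)$. Deploy $\pi^{\lambda^+}$.

The published algorithm is the case $K_0=0$. Its difficulty is that a barely feasible policy can pass the test in Line 2 while leaving almost no room to explore.

**Proposition 1 (Linear regret without burn-in).** *For every $K\ge2$, there is a linear CMDP with $d=H=A=2$ and $\xi=1/2$ with the following property. Run Algorithm 1 with $K_0=0$, any nonnegative bonus coefficients, any $T$, and*

$$C_\lambda\ge8m_r^2H^2(B+1)/\xi,\qquad\kappa\le1/\ln K.$$

*Then $\operatorname{Regret}(K)\ge K-1$ with probability at least $1-1/K$.*

The condition on $C_\lambda$ is the one imposed in [9]. Their $\kappa$ has order $K^{-1/2}$ up to logarithms, so it meets the second condition for large $K$.

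*Proof.* Take states $s_1,x,y$ and actions $0,1$. Let $\phi(s_1,0)=\phi(x,\cdot)=e_1$ and $\phi(s_1,1)=\phi(y,\cdot)=e_2$. Feature $e_1$ leads to $x$, and feature $e_2$ leads to $y$. Set

$$r_1=0,\qquad u_1=\tfrac12e_1^\top\phi,\qquad r_2=u_2=e_2^\top\phi,\qquad b=\tfrac12(1-K^{-2}).$$

The policy $\pi^{\rm sf}$ that plays action $1$ has reward and utility $1$. It is optimal, and all assumptions of [9] hold.

Suppose action $1$ has not yet been played at $s_1$. Every observed second state is then $x$, where $V^u_2(x)=0$. Hence $\widehat P_1V^u_2=0$ and $Q^u_1=u_1$. Writing $p(\lambda)=\pi^\lambda_1(1|s_1)$, we obtain $U(\lambda)=(1-p(\lambda))/2$. Thus $U(\lambda)\ge b$ if and only if $p(\lambda)\le K^{-2}$.

At $\lambda=C_\lambda$, (4) gives

$$Z_1(s_1,0)-Z_1(s_1,1)\ge C_\lambda/2-2(m_r+B)\ge30.$$

So $p(C_\lambda)\le e^{-30/\kappa}\le K^{-2}$, and Line 2 does not fire. The deployed policy satisfies $U\ge b$. Its probability of playing action $1$ at $s_1$, which equals its expected reward, is therefore at most $K^{-2}$. By a union bound, this situation persists for all $K$ episodes with probability at least $1-1/K$. ∎

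The gap in [9] is in counting the episodes where $J(\pi^{\rm sf},\beta^{(k)})$ is large. The count uses the elliptical potential lemma, which controls only deployed policies, but $\pi^{\rm sf}$ need not be deployed in those episodes. Line 1 closes this gap.

### 3.2 Algorithm and Analysis

Fix $\delta\in(0,1)$, and let $n=3dAH^2K/(\xi\delta)$ and $\iota=\ln n\ge1$. For an absolute constant $c\ge2$ chosen in Appendix C, set

$$C=c\,dH\sqrt\iota,\qquad B=\frac{4CH}{\xi},\qquad\kappa=\frac{\xi^3}{dH^4\iota\sqrt K},\qquad C_\lambda=\frac{8m_r^2H^2(B+1)}{\xi},$$

$$L=\frac{C_\lambda^6}{\kappa},\qquad T=\big\lceil\log_2\big(KC_\lambda^2(KL)^H\big)\big\rceil,\qquad K_0=\Big\lceil\frac{96\,dH^2C^2\iota}{\xi^2}\Big\rceil.\tag{6}$$

In the notation of [9], $(C_r,C_u,C_\dagger,B_\dagger)=(m_rC,C,BC,B)$. These, together with $\kappa$, $C_\lambda$ and $T=O(H\iota)$, have the orders prescribed there. Since $\xi\le H$,

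$$\kappa\le1,\qquad\kappa H\ln A\le K^{-1/2},\qquad m_r\le2,\qquad B\ge4C\ge8,\qquad C_\lambda\ge8BH.$$

The next three lemmas concern only the regression and do not involve the threshold $b$. Appendix C proves them in full.

**Lemma 2 (Confidence bounds).** *With probability at least $1-\delta/2$, for all $k,h,g$ and $\lambda\in[0,C_\lambda]$,*

$$|(\widehat P_h-P_h)V^g_{h+1}|\le m_gC\beta_h.$$

**Lemma 3 (Sensitivity).** *In every episode, $|U(\lambda)-U(\lambda')|\le(KL)^H|\lambda-\lambda'|$ for $\lambda,\lambda'\in[0,C_\lambda]$.*

**Lemma 4 (Bonus sum).** *With probability at least $1-\delta/2$,*

$$\sum_{k=1}^KJ(\pi^{(k)},\beta^{(k)})^2\le6dH^2\iota.$$

For the rest of this section, we work on the events of Lemmas 2 and 4.

**Lemma 5 (Value bounds).** *In every episode and for every $\lambda\in[0,C_\lambda]$:*

- *(a) $U(\lambda)\le J(\pi^\lambda,u)$.*
- *(b) $R(\lambda)\le J(\pi^\lambda,r)+3BC\,J(\pi^\lambda,\beta)+K^{-1/2}$.*
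- *(c) $R(\lambda)+\lambda U(\lambda)\ge J\big(\pi,\ r+\lambda u+(B-2\lambda C)\beta\big)$ for every policy $\pi$.*

*Proof.* By (4), $P_hV^g_{h+1}$ lies in the clipping interval. Clipping can therefore move an estimate toward $P_hV^g_{h+1}$, but never past it. Lemma 2 gives

$$0\le\sigma_g\big(Q^g_h-g_h-P_hV^g_{h+1}\big)\le2m_gC\beta_h.\tag{7}$$

For (a), (7) yields $V^u_h\le\pi^\lambda_h(u_h+P_hV^u_{h+1})$. Apply (3).

For (b), let $F_h=V^r_h+V^\dagger_h$. Since $B+2m_rC+2BC\le3BC$, (7) yields

$$F_h\le\pi^\lambda_h\big(r_h+3BC\beta_h+\kappa\ln A+P_hF_{h+1}\big).$$

Apply (3) and $\kappa H\ln A\le K^{-1/2}$.

For (c), (5) and (7) yield

$$W_h\ge\pi_hZ_h\ge\pi_h\big(r_h+\lambda u_h+(B-2\lambda C)\beta_h+P_hW_{h+1}\big).$$

Apply the reversed form of (3). ∎

#### 3.2.1 Zero-Violation and the Number of $\pi^{\rm sf}$ Deployments

Algorithm 1 deploys either $\pi^{\rm sf}$ or a policy $\pi^\lambda$ with $U(\lambda)\ge b$. By Lemma 5(a), **every deployed policy is safe**.

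Now fix $k>K_0$. The Gram matrices increase with time, so $\beta^{(k)}\le\beta^{(j)}$ for $j\le K_0$. Since $\pi^{(j)}=\pi^{\rm sf}$ for these $j$, Lemma 4 gives

$$J(\pi^{\rm sf},\beta^{(k)})^2\le\frac1{K_0}\sum_{j\le K_0}J(\pi^{(j)},\beta^{(j)})^2\le\frac{6dH^2\iota}{K_0}\le\Big(\frac{\xi}{4C}\Big)^2.\tag{8}$$

By (8) and Lemma 5(c), Lemma 1 applies with $r_\pi=J(\pi,r)$, $u_\pi=J(\pi,u)$ and $\beta_\pi=J(\pi,\beta)$. Thus, for all $\lambda\in[0,C_\lambda]$,

$$R(\lambda)+\lambda\big(U(\lambda)-b\big)\ \ge\ \max\big\{\lambda\xi/2,\ J(\pi^\star,r)\big\}.\tag{9}$$

By (4), $R(C_\lambda)\le(m_r+B)H\le C_\lambda\xi/2$. So (9) forces $U(C_\lambda)\ge b$. Hence Line 2 never fires, and **$\pi^{\rm sf}$ is used only during the burn-in**.

#### 3.2.2 Regret Analysis

Let $k>K_0$ and write $\pi^{(k)}=\pi^\lambda$. We claim that $\lambda(U(\lambda)-b)\le1/K$. This is clear in Line 3, where $\lambda=0$. In Line 4, Lemma 3 gives

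$$\lambda\big(U(\lambda)-b\big)\le C_\lambda\big(U(\lambda^+)-U(\lambda^-)\big)\le C_\lambda^2(KL)^H2^{-T}\le1/K.$$

Therefore (9) gives $J(\pi^\star,r)\le R(\lambda)+1/K$. By Lemma 5(b),

$$J(\pi^\star,r)-J(\pi^{(k)},r)\le3BC\,J(\pi^{(k)},\beta^{(k)})+2K^{-1/2}.$$

The burn-in costs at most $H\min\{K,K_0\}\le H\sqrt{KK_0}$. Summing over episodes with Cauchy–Schwarz and Lemma 4, we get

$$\operatorname{Regret}(K)\le H\sqrt{KK_0}+3BC\cdot H\sqrt{6d\iota K}+2\sqrt K.\tag{10}$$

Substituting $K_0=O(d^3H^4\iota^2\xi^{-2})$ and $BC=O(d^2H^3\iota\,\xi^{-1})$ proves the main result.

**Theorem 1.** *Under Assumptions 1 and 2, run Algorithm 1 with the parameters (6). With probability at least $1-\delta$,*

$$J(\pi^{(k)},u)\ge b\ \text{ for all }k\le K,\qquad\text{and}\qquad\operatorname{Regret}(K)=O\big(\iota^{3/2}H^4\xi^{-1}\sqrt{d^5K}\big).$$

*In particular, the bound (1) holds, and its last term alone suffices.*

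**Remark 1 (Computational cost).** An episode requires at most $T+2=O(H\iota)$ backward passes through Definition 1. A pass evaluates the value functions only at $s_1$ and at stored states, using $O(HKAd^2)$ arithmetic operations and elementary function evaluations. The cost is polynomial and independent of $|\mathcal S|$.

**Remark 2 (Is the bound improvable?).** The factor $BC$ in (10) comes from regressing $V^\dagger$, whose range is $BH$. Appendix D removes this function and gains a factor $dH$.

## 4 Conclusion

Once the uncertainty along $\pi^{\rm sf}$ is small, the single inequality (9) supplies both feasibility and optimism. The rest of the proof is standard regression analysis. The burn-in secures that premise, which the published deployment test does not.

**Limitations and future work.** As in [9], we treat one constraint and a fixed initial state. We do not claim that the powers of $d$ and $H$ are optimal.

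## References

[1] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

[2] S. Amani, M. Alizadeh, C. Thrampoulidis. Linear stochastic bandits under safety constraints. NeurIPS, 2019.

[3] A. Beck. *First-Order Methods in Optimization.* SIAM, 2017.

[4] A. Bura, A. HasanzadeZonuzy, D. Kalathil, S. Shakkottai, J.-F. Chamberland. DOPE: Doubly optimistic and pessimistic exploration for safe reinforcement learning. NeurIPS, 2022.

[5] D. Ding, X. Wei, Z. Yang, Z. Wang, M. Jovanović. Provably efficient safe exploration via primal-dual policy optimization. AISTATS, 2021.

[6] A. Ghosh, X. Zhou, N. Shroff. Provably efficient model-free constrained RL with linear function approximation. NeurIPS, 2022.

[7] A. Ghosh, X. Zhou, N. Shroff. Towards achieving sub-linear regret and hard constraint violation in model-free RL. AISTATS, 2024.

[8] C. Jin, Z. Yang, Z. Wang, M. I. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT, 2020.

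[9] T. Kitamura, A. Ghosh, T. Kozuno, W. Kumagai, K. Kasaura, K. Hoshino, Y. Hosoe, Y. Matsuo. Provably efficient RL under episode-wise safety in constrained MDPs with linear function approximation. NeurIPS, 2025. arXiv:2502.10138.

[10] T. Liu, R. Zhou, D. Kalathil, P. R. Kumar, C. Tian. Learning policies with zero or bounded constraint violation for constrained MDPs. NeurIPS, 2021.

[11] A. Pacchiano, M. Ghavamzadeh, P. Bartlett, H. Jiang. Stochastic bandits with linear constraints. AISTATS, 2021.

[12] K. Yu, H. Wei, D. Lee. Rate-optimal algorithm for adversarial linear CMDPs. arXiv:2610.00927, 2026.

[13] Z. Zhou. Square-root bounds for strong regret and violation in linear CMDPs without strict feasibility. arXiv:2612.37497, 2026.

## A Related Work

**Safe exploration.** The closest work is [9], to which Definition 1 and Lines 2–4 of Algorithm 1 are due. An initial phase of safe play appears in [2, 4]. Inflating the reward bonus to offset pessimism appears in [4, 10, 11]. Like [9], those three papers prove optimism by mixing the optimal policy with the safe one. Lemma 1 replaces the mixture by a case split on $\lambda$. Its first step is the classical computation that bounds a multiplier using a Slater point [3, 5].

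**Softmax planning and multiplier search.** Comparisons like Lemma 5(c) go back to Ghosh et al. [6, 7], and [9] uses one for its mixture policy. Zhou [13] evaluates such a comparison at a feasible policy, including at the largest multiplier, and notes that bisection needs only continuity. That work estimates the utility optimistically and, like [12], allows violations that grow as $\sqrt K$.

**Estimation.** Appendix C streamlines the covering method of [8], its softmax version in [6], and the sensitivity bounds of [7, 9].

## B Useful Facts

Let $\phi_1,\phi_2,\dots\in\mathbb R^d$ have norm at most $1$, and put $\Lambda_k=I+\sum_{i<k}\phi_i\phi_i^\top$.

**Fact 1 ([1, Theorem 1], for bounded noise).** Let $(\mathcal F_i)$ be a filtration. Suppose $\phi_i$ is $\mathcal F_{i-1}$-measurable, and $\eta_i$ is $\mathcal F_i$-measurable with $\mathbb E[\eta_i|\mathcal F_{i-1}]=0$ and $|\eta_i|\le\nu$. With probability at least $1-\delta'$, for all $k\ge1$,

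$$\Big\|\sum_{i<k}\phi_i\eta_i\Big\|_{\Lambda_k^{-1}}\le\nu\sqrt{d\ln k+2\ln(1/\delta')}.$$

**Fact 2 ([1, Lemma 11]).** $\sum_{k\le K}\|\phi_k\|^2_{\Lambda_k^{-1}}\le2d\ln(1+K/d)$.

**Fact 3 (Volume bound).** Any subset of a ball of radius $t$ in a $p$-dimensional normed space contains an $\varepsilon$-net of itself with at most $(1+2t/\varepsilon)^p$ points. Indeed, the balls of radius $\varepsilon/2$ around a maximal $\varepsilon$-separated subset are disjoint and lie in a ball of radius $t+\varepsilon/2$.

## C Proofs of the Estimation Lemmas

### C.1 One Parametric Class

Write $\rho=C_\lambda\ge64$. Let $\Theta$ consist of all $\theta=(w^r,w^\dagger,w^u,M,\lambda)$ with $w^g\in\mathbb R^d$, $M\in\mathbb R^{d\times d}$ and

$$\|w^g\|_2\le K\rho,\qquad\|M\|_{\rm op}\le1,\qquad\lambda\in[0,\rho].$$

Let $\|\theta\|$ be the largest Euclidean (for $M$, Frobenius) norm of its five blocks.

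Define $V^g_{h,\theta}$ by step $h$ of Definition 1, with $\phi^\top w^g$ in place of $\widehat P_hV^g_{h+1}$ and $\|M\phi\|_2$ in place of $\beta_h$. These functions do not depend on the data, and they satisfy (4) and (5). Since

$$\|w_h(V)\|_2\le K\|V\|_\infty,\tag{11}$$

the algorithm's function $V^g_h$ equals $V^g_{h,\theta}$ at

$$\theta=\theta_h(\lambda):=\big(w_h(V^r_{h+1}),\,w_h(V^\dagger_{h+1}),\,w_h(V^u_{h+1}),\,\Lambda_h^{-1/2},\,\lambda\big)\in\Theta.$$

**Lemma 6 (Lipschitz bound).** *For all $h,g$ and $\theta,\theta'\in\Theta$, we have $\|V^g_{h,\theta}-V^g_{h,\theta'}\|_\infty\le L\|\theta-\theta'\|$.*

*Proof.* Let $\varepsilon=\|\theta-\theta'\|$, and let $\Delta$ denote the change in a quantity between $\theta$ and $\theta'$. All $Q^g$ and $V^g$ lie in $[0,\rho]$. Clipping is $1$-Lipschitz, so

$$|\Delta Q^g|\le(B+1+BC)\varepsilon\le\rho^2\varepsilon,\qquad|\Delta Z|\le(2\rho^2+\rho^3+\rho)\varepsilon\le2\rho^3\varepsilon.$$

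The derivative of a softmax vector $p$ in direction $z$ has entries $p_a(z_a-p^\top z)$, so its $\ell_1$-norm is at most $2\|z\|_\infty$. Thus $\|\Delta\pi(\cdot|s)\|_1\le4\rho^3\varepsilon/\kappa$, and

$$|\Delta V^\dagger|,\ |\Delta V^u|\le\rho^2\varepsilon+4\rho^4\varepsilon/\kappa\le5\rho^4\varepsilon/\kappa.$$

By (5), $|\Delta W|\le\|\Delta Z\|_\infty$ and $V^r=W-V^\dagger-\lambda V^u$. Therefore

$$|\Delta V^r|\le2\rho^3\varepsilon+5(1+\rho)\rho^4\varepsilon/\kappa+\rho\varepsilon\le\rho^6\varepsilon/\kappa.\qquad∎$$

### C.2 Proof of Lemma 2

The set $\Theta$ lies in a ball of radius $K\rho$ in dimension $d^2+3d+1\le5d^2$. By Fact 3, it has a $1/(KL)$-net of size $N\le(1+2K^2L\rho)^{5d^2}$. Each of $K,L,\rho$ is at most a fixed power of $cn$, so $\ln N=O(d^2\ln(cn))$.

For $h<H$ and $V=V^g_{h+1,\theta}$, define

$$\eta_i(V)=V(s^{(i)}_{h+1})-(P_hV)(s^{(i)}_h,a^{(i)}_h),\qquad S(V)=\sum_{i<k}\phi^{(i)}_h\eta_i(V).$$

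For fixed $\theta$, the variable $\eta_i(V)$ has mean zero given the history through $a^{(i)}_h$, and $|\eta_i(V)|\le m_gH$. Apply Fact 1 with $\delta'=\delta/(6HN)$ to every $h$, every $g$ and every net point.

By Lemma 6, moving any $\theta$ to its nearest net point changes each $\eta_i$ by at most $2/K$. It therefore changes $\|S(V)\|_{\Lambda_h^{-1}}$ by at most $2$. So, with probability at least $1-\delta/2$, for all $k,h,g,\theta$,

$$\|S(V)\|_{\Lambda_h^{-1}}\le m_gH\sqrt{d\ln K+2\ln(6HN/\delta)}+2.$$

By Assumption 1, $P_hV=\phi^\top v$ for some $v$ with $\|v\|_2\le\sqrt d\,m_gH$. The definition of $w_h$ gives $w_h(V)-v=\Lambda_h^{-1}(S(V)-v)$. By Cauchy–Schwarz,

$$|(\widehat P_h-P_h)V|\le\big(\|S(V)\|_{\Lambda_h^{-1}}+\sqrt d\,m_gH\big)\beta_h\le c_0\,m_g\,dH\sqrt{\ln(cn)}\;\beta_h,$$

where $c_0$ is an absolute constant independent of $c$. Since $\ln(cn)\le(1+\ln c)\iota$, any $c\ge2$ with $c\ge c_0\sqrt{1+\ln c}$ proves the claim. The case $h=H$ is trivial. ∎

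### C.3 Proof of Lemma 3

Let $\varepsilon_h=\|\theta_h(\lambda)-\theta_h(\lambda')\|$, so that $\varepsilon_H=|\lambda-\lambda'|$. The map $w_h$ is linear, so (11) and Lemma 6 give

$$\varepsilon_h\le\max\{|\lambda-\lambda'|,\ KL\varepsilon_{h+1}\}.$$

Hence $|U(\lambda)-U(\lambda')|\le L\varepsilon_1\le(KL)^H|\lambda-\lambda'|$. ∎

### C.4 Proof of Lemma 4

Let $X_k=H^{-1}\sum_h\beta^{(k)}_h(s^{(k)}_h,a^{(k)}_h)^2\in[0,1]$, and let $\mathbb E_k$ denote expectation given the first $k-1$ episodes. By Jensen and Cauchy–Schwarz,

$$J(\pi^{(k)},\beta^{(k)})^2\le H^2\,\mathbb E_kX_k.$$

Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\mathbb E_ke^{-X_k}\le e^{-\mathbb E_kX_k/2}$. Thus $\exp\sum_k(\mathbb E_kX_k/2-X_k)$ has mean at most $1$. By Markov's inequality and Fact 2, with probability at least $1-\delta/2$,

$$\sum_k\mathbb E_kX_k\le2\sum_kX_k+2\ln\frac2\delta\le4d\ln(1+K)+2\ln\frac2\delta\le6d\iota.\qquad∎$$

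## D A Sharper Bound with Two Value Functions

A footnote in [9] suggests that a larger reward bonus and clipping level could replace $V^\dagger$. Lemma 1 shows how large the level must be: the bonus matters only for multipliers up to $\lambda_0=2H/\xi$.

Let $\Gamma=(1+\lambda_0)H$. In Definition 1, set $Q^\dagger_h=0$ and

$$Q^r_h=r_h+\operatorname{clip}\big\{\widehat P_hV^r_{h+1}+3B\beta_h,\ 0,\ \Gamma+m_r(H-h)\big\}.\tag{12}$$

Leave everything else unchanged.

**Theorem 2.** *With this change, with probability at least $1-\delta$, Algorithm 1 deploys only safe policies and*

$$\operatorname{Regret}(K)=O\big(\iota\,H^3\xi^{-1}\sqrt{d^3K}\big).$$

*Proof.* Note that $\lambda_0\ge2$ and $B=2\lambda_0C$.

*Estimation.* We now have

$$0\le Q^r_h,\,V^r_h\le\Gamma+m_r(H-h+1)\le(3+\lambda_0)H\le BH.$$

In Lemma 6, the function $Q^r$ has Lipschitz constant at most $1+3B\le\rho^2$. So Lemmas 3, 4 and 6 hold with the same proofs. The argument of Appendix C.2 is unchanged for $u$. For $r$, with the range $(3+\lambda_0)H$ in place of $m_rH$, it gives

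$$|(\widehat P_h-P_h)V^r_{h+1}|\le(3+\lambda_0)C\beta_h\le2B\beta_h.$$

Put $Y_h=r_h+P_hV^r_{h+1}$. Since $P_hV^r_{h+1}$ lies in the clipping interval of (12),

$$Y_h\le Q^r_h\le Y_h+5B\beta_h,\qquad Q^r_h\ge\min\{Y_h+B\beta_h,\ \Gamma\}.\tag{13}$$

Using the first part of (13) in the proof of Lemma 5 gives (a) unchanged, (b) with $5B$ in place of $3BC$, and (c) without the term $B\beta$.

*Inequality (9).* Fix $k>K_0$. The weakened (c) at $\pi^{\rm sf}$, together with (8), still gives $R(\lambda)+\lambda(U(\lambda)-b)\ge\lambda\xi/2$ for every $\lambda$. This proves (9) for $\lambda\ge\lambda_0$.

For $\lambda\le\lambda_0$, we have $B\ge2\lambda C$. Combining the second part of (13) with $Q^u_h\ge0$ and (7) for $u$ gives

$$Z_h\ge\min\{r_h+\lambda u_h+P_hW_{h+1},\ \Gamma\}.$$

Let $Q^\star_h,V^\star_h\le\Gamma$ be the true value functions of $\pi^\star$ for the signal $r+\lambda u$. If $W_{h+1}\ge V^\star_{h+1}$, then $Z_h\ge Q^\star_h$, and (5) gives $W_h\ge V^\star_h$. By backward induction, $R(\lambda)+\lambda U(\lambda)\ge J(\pi^\star,r)+\lambda b$. This completes (9).

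*Regret.* Since $R(C_\lambda)\le BH\le C_\lambda\xi/2$, the remaining steps of Sections 3.2.1 and 3.2.2 apply unchanged. They give safety and (10), with $3BC$ replaced by $5B=O(dH^2\sqrt\iota/\xi)$. ∎
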